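# Informative Auxiliary Data Make Greedy Exact Sampling of Independent Finite Markov Chains Competitive with Every Adaptive Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study adaptive sensor selection for $M$ independent Markov chains on $q$ states. A limited number of chains is sampled at each time, and a sample either fails at random or reveals the state exactly. Every chain also emits a free noisy reading. Park, Ratti, and Rus compared the greedy policy with a restricted class of adaptive policies. We ask whether the free readings make that restriction unnecessary.**

**In this model they do, provided that the noise channel separates distributions of the state, as measured by a number $\eta>0$. The greedy policy is then within a factor $O(\eta^{-1}\log^2 q)$ of every adaptive policy. This holds for the total mutual information and for the information that the samples deliver when they are taken. The factor does not depend on $M$, the horizon, the budgets, or the dynamics. For $q=3$, its dependence on $\eta$ is optimal up to a factor $O(\log^2(1/\eta))$, and without the readings the loss can be $\Omega(M/\log M)$.**

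## I. INTRODUCTION

Let $x_k=(x_k^{(1)},\dots,x_k^{(M)})$ be the states of $M$ locations at times $k=1,\dots,N$. At time $k$ a monitor receives auxiliary data $z_k$, consisting of one noisy reading per location. A policy $\mu$ then uses everything seen so far to choose a set $S_k^\mu$ of at most $s_k$ locations to sample. We write $Y_k^\mu$ for this set together with the results. Park, Ratti, and Rus [1] assess a policy by the mutual information (MI)

$$\mathcal J(\mu)=\mathcal I(x_{1:N};Y^\mu_{1:N},z_{1:N}).\tag{1}$$

They show that the greedy policy attains half the value of the best policy in a class $\mathcal U^D$, defined by two conditions on the cost-to-go. For general processes some restriction is needed, because the greedy policy can be far from the optimal adaptive policy [2].

That guarantee does not depend on the quality of the auxiliary data. We ask whether informative auxiliary data can replace the restriction on the competitor. There is reason to hope so: a policy that plans ahead profits from knowing something the greedy policy does not, and the free readings gradually disclose what it knows.

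When $M$ is much larger than the budgets, the readings can dominate (1), and then every policy looks good. We therefore also consider the part of (1) that is delivered by the samples:

$$\mathcal D(\mu)=\sum_{k=1}^N\mathcal I(x_{1:N};Y_k^\mu\mid Y^\mu_{1:k-1},z_{1:k}).\tag{2}$$

This is a causally conditioned directed information [3]. Its summands are the quantities that the greedy policy seeks to maximize.

There are two difficulties. The information may come entirely from rare events, so additive estimates of filtering errors give no ratio. Also, the competitor can renew its private knowledge by sampling again.

Our results concern independent Markov chains on $q$ states with exact samples that may fail. **(i)** If the auxiliary channel has separation $\eta>0$ (Definition III.2), the greedy policy is within a factor $O(\eta^{-1}\log^2q)$ of every adaptive policy, for both (1) and (2). No mixing, stationarity, or adaptive submodularity is assumed. **(ii)** For integer counts read in Gaussian noise, $\eta$ is bounded below in terms of the noise level alone. **(iii)** On three states, the loss can be $\Omega(\eta^{-1}/\log^2(1/\eta))$, and it can be $\Omega(M/\log M)$ with uninformative readings. **(iv)** The bounds fail without the Markov property, and the bound for (2) fails for noisy samples with time-varying budgets.

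Section II describes an application, and Section III formulates the problem. Section IV reviews earlier work. Section V proves the guarantee, Section VI gives the lower bounds, and Section VII concludes.

## II. MOTIVATING APPLICATION

In the sewage and yeast monitoring systems of [1], each site has an inexpensive on-board sensor, while laboratory analysis is rationed. The experiments in [1] model the laboratory result as exact. The following is a finite-state version of that setting.

***Example** II.1:* The population at site $j$ is a count $x_k^{(j)}\in\{0,\dots,q-1\}$. The sites evolve independently under arbitrary Markov growth laws, such as a rounded and truncated logistic model. The on-board sensor reports $z_k^{(j)}=x_k^{(j)}+u_k^{(j)}$, with independent noise $u_k^{(j)}\sim\mathcal N(0,\sigma^2)$. A laboratory sample returns the count with probability $p$ and is lost otherwise. □

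Suppose that an apparently calm site has a small probability $\delta$ of an outbreak. A planner may sample it because a discovery would make later samples valuable, whereas the greedy policy ignores this benefit. Heuristically, the readings expose an outbreak after about $\eta^{-1}\log(1/\delta)$ steps, and the discovery itself is worth $\log(1/\delta)$ nats. The benefit that the greedy policy ignores should thus be proportional to the one that it counts. Section V turns this idea into a proof for arbitrary dynamics.

## III. PROBLEM FORMULATION

### A. Notation and Definitions

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for total variation distance, normalized to lie in $[0,1]$.

***Assumption** III.1:* The state set $\mathbb X$ has $q\ge2$ elements, and the following hold.

1. The processes $x^{(1)},\dots,x^{(M)}$ are independent Markov chains on $\mathbb X$. Their initial laws and transition matrices are known, arbitrary, and may depend on location and time.
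2. Given all states, the readings $z_k^{(j)}$ are independent, with laws $V(\cdot\mid x_k^{(j)})$.
3. A sample of location $j$ at time $k$ returns $x_k^{(j)}$ if an independent coin with success probability $p\in(0,1]$ succeeds. Otherwise it returns $\varnothing$.

For a distribution $P$ on $\mathbb X$, let $PV=\sum_aP(a)V(\cdot\mid a)$.

***Definition** III.2 (Separation):* The separation of $V$ is

$$\eta=\min\Big\{\tfrac14,\ \inf_{\mathrm{TV}(P,Q)\ge1/2}\mathrm{KL}(PV\,\|\,QV)\Big\}.$$

***Remark** III.3:* Following [4], [5], call $V$ *$\gamma$-observable* if $\mathrm{TV}(PV,QV)\ge\gamma\,\mathrm{TV}(P,Q)$ for all $P,Q$. Pinsker's inequality then gives $\eta\ge\gamma^2/4$. In particular, $\eta>0$ whenever the laws $V(\cdot\mid a)$ are linearly independent.

### B. Problem Description

An *adaptive policy* chooses $S_k^\mu$ as any measurable function of $(Y^\mu_{1:k-1},z_{1:k})$, subject to $|S^\mu_k|\le s_k$. The budgets satisfy $1\le s_k\le M$.

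***Problem** III.4:* Bound the ratios of $\mathcal J(\mu)$ and $\mathcal D(\mu)$ to their greedy values, uniformly over adaptive policies, dynamics, budgets, $M$, and $N$.

Write $x=x_{1:N}$ and $z=z_{1:N}$. By the chain rule, if $W$ and $U$ are conditionally independent given $(x,A)$, then

$$\mathcal I(x;W\mid A,U)\le\mathcal I(x;W\mid A).\tag{3}$$

The chain rule and (3) also give

$$\mathcal J(\mu)=\mathcal D(\mu)+\mathcal Z(\mu),\qquad \mathcal Z(\mu):=\sum_k\mathcal I(x;z_k\mid Y^\mu_{1:k-1},z_{1:k-1})\le\mathcal I(x;z).\tag{4}$$

### C. Greedy Adaptive Policies

Selections are functions of earlier observations. Hence, as a function of $x$, the likelihood of a history is proportional to a product of reading likelihoods and indicators of revealed values. The posterior is therefore a product over locations. Its $j$-th factor is the law of chain $j$ given its own readings and revealed values. The greedy algorithm of [1] thus takes the following form.

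***Definition** III.5 (Greedy Adaptive Policy):* Let $Q_k^j$ be the law of $x_k^{(j)}$ given $(Y^g_{1:k-1},z_{1:k})$. A greedy policy $g$ selects $s_k$ locations with the largest entropies $H(Q_k^j)$, breaking ties arbitrarily.

It follows that

$$\mathcal D(g)=p\,\mathbb E\sum_k\sum_{j\in S_k^g}H(Q_k^j).\tag{5}$$

## IV. RELATED WORK

The factor $1/2$ for sequential greedy selection originates with Fisher, Nemhauser, and Wolsey [6]. Williams, Fisher, and Willsky [2] established it for MI against open-loop policies and gave a counterexample against closed-loop policies. The work of [1] enlarged the benchmark to $\mathcal U^D$. Lemma V.3 below uses the device of [2], [6] of combining the measurements of the two policies.

Comparisons with all adaptive policies are known under adaptive submodularity [7], [1], or for independent outcomes [8]. Neither property holds here in general. Chen, Hassani, Karbasi, and Krause [9] analyze greedy MI maximization without adaptive submodularity, under a separability condition on the test noise. Their hidden variable is static and tests can be taken in any order, whereas here an opportunity to sample expires after one step.

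Our model is also a restless bandit. For two-state chains with state-dependent rewards, Guha, Munagala, and Shi [10] give a $(2+\epsilon)$-approximate index policy and show that the myopic policy can lose a factor $\Omega(M)$. Chen, Liew, and Shao [11] develop Whittle indices for minimizing the entropy of binary chains. In both works, unselected chains give no readings.

The closest techniques come from filter stability. Even-Dar, Kakade, and Mansour [4] introduced observability and used the fact that an informative observation reduces the relative entropy between two filters. We borrow that idea in (7). Golowich, Moitra, and Rohatgi [5] proved exponential stability in expectation and derived a planning algorithm with additive error. Applied to our joint model, its running-time bound is exponential in $M$. We need a multiplicative estimate at times chosen by a better-informed observer, which is Proposition V.4. To our knowledge, no earlier result bounds the greedy ratio in this model independently of $M$, $N$, and the dynamics.

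## V. PERFORMANCE ANALYSIS OF GREEDY ADAPTIVE POLICIES

### A. Performance Bound

***Theorem** V.1:* Suppose that Assumption III.1 holds and $\eta>0$. Let

$$C=64\,(1+3p/\eta)\log^2q .$$

For every greedy policy $g$ and every adaptive policy $\mu$,

$$\mathcal D(\mu)\le(1+C)\,\mathcal D(g),\qquad \mathcal J(\mu)\le\mathcal J(g)+C\,\mathcal D(g)\le(1+C)\,\mathcal J(g).$$

***Corollary** V.2:* In Example II.1, these inequalities hold with $C=c(\sigma)\log^2q$, where $c(\sigma)$ depends only on $\sigma$.

*Proof of Corollary V.2:* Choose an even, smooth, compactly supported function $\chi$ with $\sum_{m\in\mathbb Z}\chi(\xi+2\pi m)=1$. Let $\varphi$ be the inverse Fourier transform of $\chi(\xi)e^{\sigma^2\xi^2/2}$. It is a Schwartz function, so $b=\sup_t\sum_m|\varphi(t-m)|$ is finite. For an integer $m$ and $u\sim\mathcal N(0,\sigma^2)$,

$$\mathbb E\,\varphi(m+u)=\frac1{2\pi}\int\chi(\xi)e^{i\xi m}\,d\xi=\mathbf 1\{m=0\}.$$

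Hence $P(m)-Q(m)=\int\varphi(t-m)\,d(PV-QV)(t)$. Summing absolute values shows that $V$ is $(1/b)$-observable for every $q$. Now apply Remark III.3 and Theorem V.1. ∎

### B. Reduction to One Location

Run $g$ and $\mu$ on the same states and readings, with independent failure coins. Let $P_k^j$ be the law of $x_k^{(j)}$ given the pooled history $(Y^g_{1:k-1},Y^\mu_{1:k-1},z_{1:k})$. Let $T^j$ be the set of times at which $\mu$ samples $j$ successfully. Define

$$\Gamma_j=\mathbb E\sum_{k\in T^j}H(P_k^j),\qquad B_j=\mathbb E\sum_{k\in T^j}H(Q_k^j).$$

Thus $\Gamma_j$ is the information that these samples add to the pooled history, and $B_j$ is their value as scored by the greedy policy.

***Lemma** V.3:* We have $\sum_jB_j\le\mathcal D(g)$ and

$$\mathcal D(\mu)\le\mathcal D(g)+\sum_j\Gamma_j,\qquad\mathcal J(\mu)\le\mathcal J(g)+\sum_j\Gamma_j .$$

*Proof:* The coins at time $k$ are independent of $S_k^\mu$ and the $Q_k^j$. So $\sum_jB_j=p\,\mathbb E\sum_k\sum_{j\in S_k^\mu}H(Q_k^j)$, which is at most (5).

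Let $\mathcal J_*=\mathcal D_*+\mathcal Z_*$ be the decomposition (4) for the pooled history. Then $\mathcal J(\mu)\le\mathcal J_*$, and (3) gives $\mathcal Z_*\le\min\{\mathcal Z(\mu),\mathcal Z(g)\}$. Therefore

$$\mathcal D(\mu)\le\mathcal D_*,\qquad \mathcal J(\mu)\le\mathcal D_*+\mathcal Z(g).$$

Expand the $k$-th term of $\mathcal D_*$ by the chain rule, taking $Y_k^\mu$ before $Y_k^g$. The pooled posterior is a product, so the terms for $\mu$ sum to $\sum_j\Gamma_j$. By (3), the terms for $g$ sum to at most $\mathcal D(g)$. ∎

Theorem V.1 follows from Lemma V.3 and the next proposition.

***Proposition** V.4:* Under the hypotheses of Theorem V.1, $\Gamma_j\le C\,B_j$ for every $j$.

This does not follow from the fact that conditioning reduces entropy, because $T^j$ depends on observations that $g$ has not seen.

### C. Analysis of One Location

Fix $j$ and omit it from the notation. In this subsection, $x_k$ and $z_k$ refer to location $j$ only. Let $\omega$ consist of all states and readings of the other locations, together with all failure coins of both policies. Define

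$$\mathcal F_k=\sigma(\omega,z_{1:k},Y^g_{1:k-1}),\qquad\mathcal F_k^+=\mathcal F_k\vee\sigma(Y_k^g),\qquad\mathcal G_k=\sigma(\omega,x_{1:k},z_{1:k}).$$

Everything that either policy sees through time $k$ is $\mathcal G_k$-measurable. Fixing $\omega$ does not change the likelihood factor of chain $j$. Hence $Q_k$ is the law of $x_k$ given $\mathcal F_k$, and $P_k$ is its law given $\omega$ and the pooled history. The Markov property gives the following fact.

**(M)** A function of $\mathcal F_k$-measurable data, of $x_k$, and of $(x_{k+1:N},z_{k+1:N})$ has the same conditional law given $\mathcal G_k$ as given $(\mathcal F_k,x_k)$. All later observations and posteriors of $g$ are such functions.

The *surprise* at time $k$ is $L_k=-\log Q_k(x_k)$. We call time $k$

- *confident* if $\max_aQ_k(a)\ge3/4$;
- a *hit* if $Q_k(x_k)\ge3/4$;
- a *miss* if it is confident and is not a hit.

A time that does not exist within the horizon is set to $\infty$, and terms indexed by $\infty$ are zero.

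The first lemma bounds the length of a run of misses by the initial surprise.

***Lemma** V.5:* Let $\lambda_\ell$ be the number of misses after time $\ell$ and before the first hit after $\ell$. Then

$$\mathbb E[\lambda_\ell\mid\mathcal G_\ell]\le(2+L_\ell)/\eta .$$

*Proof:* Work conditionally on $\mathcal F_\ell$, and fix $a$ with $Q_\ell(a)>0$. By (M), it suffices to bound the mean of $\lambda_\ell$ given $x_\ell=a$.

Let $t_0=\ell$, and let $t_1,t_2,\dots$ be the successive confident times after $\ell$. These are $\mathcal F$-stopping times. Let $E_i$ be the event that $x_\ell=a$ and that $t_1,\dots,t_i$ are finite and are misses. Put $w_i=\mathbb P(E_i\mid\mathcal F_{t_i\wedge N})$, so that $w_0=Q_\ell(a)$.

The function $f(w)=w(2-\log w)$ is concave on $[0,1]$, with $f'\ge1$ and $f(w)\ge2w$. We claim that

$$\mathbb Ef(w_{i+1})\le\mathbb Ef(w_i)-\eta\,\mathbb Ew_i.\tag{6}$$

We prove this on each event $\{t_i=k\}$. If $k\ge N$, then $w_{i+1}=0$ and the claim is immediate.

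For $k<N$, let $w',w'',w'''$ be the probabilities of $E_i$ given $\mathcal F_k^+$, $\mathcal F_{k+1}$, and $\mathcal F_{t_{i+1}\wedge N}$. The sequence $w_i,w',w'',w'''$ is a martingale. Condition on $\mathcal F_k^+$ and assume $w'>0$, since otherwise the later probabilities vanish. Let $\rho$ be the conditional law of $x_{k+1}$, and let $\nu$ be its law given $E_i$ as well.

Bayes' rule gives $w''=w'\,\frac{d(\nu V)}{d(\rho V)}(z_{k+1})$. Hence, by Jensen's inequality,

$$\mathbb E[f(w''')\mid\mathcal F_k^+]\le\mathbb E[f(w'')\mid\mathcal F_k^+]=f(w')-w'\,\mathrm{KL}(\nu V\|\rho V).\tag{7}$$

Next consider the event that $t_{i+1}$ is finite and is a miss. By the Markov property, its probability given $\mathcal G_k$ and $x_{k+1}=b$ is an $\mathcal F_k^+$-measurable number $c(b)\in[0,1]$. A confident time $t$ is a miss with probability at most $1/4$ given $\mathcal F_t$, so $\sum_b\rho(b)c(b)\le1/4$. Since $E_i\cap\{t_i=k\}\in\mathcal G_k$,

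$$\mathbb P(E_{i+1}\mid E_i,\mathcal F_k^+)=\sum_b\nu(b)c(b)\le\tfrac14+\mathrm{TV}(\nu,\rho).$$

As $w_{i+1}\le w'''$, this gives

$$\mathbb E[w'''-w_{i+1}\mid\mathcal F_k^+]\ge w'\big(\tfrac34-\mathrm{TV}(\nu,\rho)\big)^+.\tag{8}$$

Because $f'\ge1$, we have $f(w_{i+1})\le f(w''')-(w'''-w_{i+1})$. Combining this with (7) and (8) yields

$$\mathbb E[f(w_{i+1})\mid\mathcal F_k^+]\le f(w')-w'\Big[\mathrm{KL}(\nu V\|\rho V)+\big(\tfrac34-\mathrm{TV}(\nu,\rho)\big)^+\Big].$$

If $\mathrm{TV}(\nu,\rho)\ge1/2$, the first term in the bracket is at least $\eta$. Otherwise the second is at least $1/4\ge\eta$. Applying Jensen's inequality to the step from $w_i$ to $w'$ proves (6).

Summing (6) gives $\eta\sum_i\mathbb P(E_i)\le f(Q_\ell(a))$. Since $E_i=\{x_\ell=a,\ \lambda_\ell\ge i\}$, dividing by $Q_\ell(a)$ completes the proof. ∎

The second lemma shows that knowing an unsurprising state is of little help in timing the next sample.

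***Lemma** V.6:* Let $K=12\log q$. For a time $u$, let $\tau$ be the first element of $T$ after $u$. Then

$$\mathbb E[L_\tau\mid\mathcal G_u]\le K\,\mathbb E[H(Q_\tau)\mid\mathcal G_u]+\tfrac37\,(e^{L_u}-1).$$

*Proof:* Condition on $\mathcal G_u$, and let $a$ be the value of $x_u$. For $k\ge u$, put $r_k=1/\mathbb P(x_u=a\mid\mathcal F_k)$, so that $r_k\ge1$ and $r_u=e^{L_u}$. We use three facts about the filtration $\mathcal R_k=\mathcal G_u\vee\mathcal F_k$.

First, $\tau$ is a stopping time, since $\mu$ obtains no sample of this location between $u$ and $\tau$.

Second, by (M), the law $R_k$ of $x_k$ given $\mathcal R_k$ is its law given $\mathcal F_k$ and $x_u=a$. Hence $R_k\le r_kQ_k$.

Third, on $\mathcal F_k$ the measure $\mathbb P(\cdot\mid\mathcal F_u,x_u=a)$ has density $r_u/r_k$ with respect to $\mathbb P(\cdot\mid\mathcal F_u)$. The reciprocal of a density process is a supermartingale under the new measure. By (M), $r_k$ is therefore an $\mathcal R_k$-supermartingale.

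The second fact gives two bounds:

$$\mathbb E[L_k\mid\mathcal R_k]\le r_kH(Q_k),\qquad \mathbb E[L_k\mid\mathcal R_k]=H(R_k)+\mathrm{KL}(R_k\|Q_k)\le\log(qr_k).$$

We use the first when $r_k\le K$ and the second otherwise. The function $\log(qr)/(r-1)$ decreases for $r>1$. At $r=K$ it is at most $3/7$, because $\log K\le K/8+\log8-1$ and $q\ge 2$ give

$$\log(qK)\le2.5\log q+1.08\le\tfrac37(12\log q-1).$$

Thus $\mathbb E[L_k\mid\mathcal R_k]\le KH(Q_k)+\frac37(r_k-1)$. Apply this on $\{\tau=k\}$ and sum over $k$. Since $r_k-1\ge0$, optional stopping bounds the total contribution of the last term by $\frac37(r_u-1)$. ∎

Both lemmas hold at every fixed time, so they also hold at $\mathcal G$-stopping times.

*Proof of Proposition V.4:* Divide the samples of $\mu$ into blocks as follows. Let $\tau_1=\min T$. Let $u_i$ be the first hit at or after $\tau_i$, whether or not it is sampled. Let $\tau_{i+1}$ be the first element of $T$ after $u_i$. These are $\mathcal G$-stopping times, and the intervals $[\tau_i,u_i]$ cover $T$. Call the times $\tau_i$ *roots*, and put

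$$\Lambda=\mathbb E\sum_iL_{\tau_i}\le\sum_k\mathbb EL_k\le N\log q .$$

*Step 1: surprise at the roots.* Suppose that $u_i$ is finite. Then $L_{u_i}\le\log(4/3)$. Also $L_{u_i}\le L_{\tau_i}$, since either $u_i=\tau_i$ or $L_{\tau_i}>\log(4/3)$. Convexity and $\log(4/3)\ge2/7$ give

$$e^{L_{u_i}}-1\le\frac{1/3}{\log(4/3)}\,L_{u_i}\le\tfrac76L_{\tau_i}.$$

Lemma V.6 now yields $\mathbb EL_{\tau_{i+1}}\le K\,\mathbb EH(Q_{\tau_{i+1}})+\frac12\mathbb EL_{\tau_i}$. The first root is an $\mathcal F$-stopping time, so $\mathbb EL_{\tau_1}=\mathbb EH(Q_{\tau_1})$. Summing gives $\Lambda\le KB+\Lambda/2$, and hence

$$\Lambda\le24\,B\log q.\tag{9}$$

*Step 2: samples that are not hits.* These are of three kinds.

At a time that is not confident, $H(Q_k)\ge-\log\max_aQ_k(a)\ge2/7$. The expected number of such times in $T$ is at most $\frac72B$.

At a miss, $L_k\ge\log4>1$. The expected number of roots that are misses is at most $\Lambda$.

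Every remaining miss in $T$ belongs to the set $\mathcal M$ of all misses in the intervals $(\tau_i,u_i)$. Such an interval is empty if $\tau_i$ is a hit. Otherwise $L_{\tau_i}\ge2/7$, so $2+L_{\tau_i}\le8L_{\tau_i}$. Lemma V.5 therefore gives $\mathbb E|\mathcal M|\le8\Lambda/\eta$. The event $\{k\in\mathcal M\}$ is determined by the states, the readings, the coins of $g$, and the coins of $\mu$ before time $k$. It is thus independent of the coin of $\mu$ at time $k$, and $\mathbb E|\mathcal M\cap T|\le p\,\mathbb E|\mathcal M|$.

Altogether,

$$\mathbb E\,\#\{k\in T:\ k\text{ is not a hit}\}\le\tfrac72B+(1+8p/\eta)\Lambda.\tag{10}$$

*Step 3: the information collected.* Suppose that $k\in T$ and that its predecessor in $T$ either is a hit or does not exist. Then $k$ is a root. This event is determined by $\omega$ and the pooled history. Conditionally on those data, Gibbs' inequality bounds $H(P_k)$ by the mean of $L_k$. These samples therefore contribute at most $\Lambda$ to $\Gamma$.

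Every other sample follows one that is counted in (10), and it contributes at most $\log q$. By (9),

$$\Gamma\le\Lambda+\Big(\tfrac72B+(1+8p/\eta)\Lambda\Big)\log q\le\Big(27.5\log q+(24+192p/\eta)\log^2q\Big)B .$$

Since $27.5\le40\log2$, the right-hand side is at most $CB$. ∎

## VI. WORST-CASE EXAMPLES

### A. Dependence on the Auxiliary Data

Let $V_\gamma$ report the state with probability $\gamma$, and a uniformly random state otherwise. This channel is $\gamma$-observable. The examples use the standard bound

$$\mathcal I(x;z)\le\sum_{j,k}\mathbb E\,\mathrm{KL}\big(V(\cdot\mid x_k^{(j)})\,\big\|\,V(\cdot\mid0)\big).\tag{11}$$

They also use Hoeffding's maximal inequality [12]: for $N$ independent centered variables, each confined to an interval of length $b$, some partial sum exceeds $t>0$ with probability at most $\exp(-2t^2/(Nb^2))$.

***Theorem** VI.1:* Let $n$ be sufficiently large and $0\le\gamma\le(512\,n\log n)^{-1/2}$. There is a time-homogeneous instance of Assumption III.1 with $V=V_\gamma$, $q=3$, $p=1$, $s_k=1$, $M=n+1$, and $N=2n$, and a policy $\mu$, such that

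$$\mathcal J(\mu)\ge\mathcal D(\mu)\ge n/3,\qquad\mathcal D(g)\le\mathcal J(g)=O(\log n).$$

For $\gamma=0$, both ratios are $\Omega(M/\log M)$. For the largest permitted $\gamma$, both are $\Omega(\eta^{-1}/\log^2(1/\eta))$.

*Proof:* Let $\mathbb X=\{0,1,2\}$. There are $n$ *candidates*, each independently *active* with probability $1/n$. An inactive candidate stays at $0$. An active one takes independent uniform values in $\{1,2\}$. The remaining location is a *decoy*, whose states are independent over time and equal $1$ or $2$ with probability $4/n$ each.

Since $\gamma\le1/4$, all entries of $V$ lie in $[1/4,1/2]$. One reading therefore changes any odds by a factor of at most $2$. Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(PV\|QV)\le8\gamma^2$ for all $P,Q$. In particular, $\gamma^2/4\le\eta\le8\gamma^2$.

Let $\mu$ sample each candidate once. With probability at least $1-1/e$ it finds an active one, which it samples for the last $n$ steps. Hence $\mathcal D(\mu)\ge(1-1/e)\,n\,h(1/3)\ge n/3$.

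For each candidate, consider the log-likelihood ratio of active to inactive, computed from its readings. Let $E$ be the event that all these log-ratios stay at most $1$ throughout. Given the type of a candidate, the increments are independent, lie in $[-4\gamma,4\gamma]$, and have mean at most $8\gamma^2$. The total drift is at most $16n\gamma^2\le1/2$. For $\gamma>0$, Hoeffding's inequality gives

$$\mathbb P(E^c)\le n\exp\big(-1/(256\,n\gamma^2)\big)\le1/n .$$

For $\gamma=0$, the event $E$ is certain.

On $E$, an unsampled candidate is active with posterior probability at most $3/n$. Its entropy is then at most $h(3/n)+(3/n)\log2$, which is less than $h(4/n)$ for large $n$. The decoy is nonzero with posterior probability in $[4/n,16/n]$. So on $E$ the greedy policy always samples the decoy, with score $O(n^{-1}\log n)$. Off $E$, each score is at most $\log3$. Thus $\mathcal D(g)=O(\log n)$.

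Finally, (11) gives $\mathcal I(x;z)\le16n\gamma^2(1+8/n)=O(1)$, and (4) gives the bound on $\mathcal J(g)$. ∎

In these instances the optimum exceeds twice the greedy value. By Theorem V.1 and Corollary V.5 of [1], the optimal policy lies outside $\mathcal U^D$ and the index is not adaptive submodular. Our guarantee thus covers instances that those results do not reach.

### B. Role of the Other Assumptions

***Proposition** VI.2:* Fix $q=2$, $p=1$, and $V=V_{1/10}$, and keep the locations independent.

(a) If the processes need not be Markov, both $\mathcal J(\mu)/\mathcal J(g)$ and $\mathcal D(\mu)/\mathcal D(g)$ are unbounded, even for $s_k=1$.

(b) Suppose that the processes are Markov, but a sample reports state $0$ as $1$ with probability $1/4$, independently. Let $g$ select the samples of largest conditional MI. Then $\mathcal D(\mu)/\mathcal D(g)$ is unbounded over instances with time-varying budgets.

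*Proof:* The likelihood ratio of one reading lies in $[9/11,11/9]$, and $\mathrm{KL}(V(\cdot\mid1)\|V(\cdot\mid0))<0.03$.

(a) Fix $n$, let $\theta=1/m$ and $N=2nm$, and let $m\to\infty$. Each of $n$ candidates is active with probability $1/n$. An active candidate takes independent Bernoulli($\theta$) values, and an inactive one stays at $0$. One decoy takes independent Bernoulli($8\theta/n$) values.

Define $E$ as above. The increments now lie in $[-\theta,\theta]$ and have mean at most $\theta^2$. For large $m$, this gives $\mathbb P(E^c)\le ne^{-m/(16n)}=o(1/N)$. On $E$, an unsampled candidate is in state $1$ with posterior probability below $4\theta/n$. For the decoy, this probability lies in $[6\theta/n,10\theta/n]$. So on $E$ the greedy policy samples only the decoy. By (4) and (11),

$$\mathcal J(g)\le N\,h(10\theta/n)+O(n)=(20+o(1))\log m .$$

Let $\mu$ sample each candidate $m$ times. It sees a $1$ with probability at least $1-e^{-(1-1/e)}>2/5$, and then samples that candidate for the last $nm$ steps. Each of these samples has entropy at least $h(9\theta/11)\ge\frac\theta2\log m$. Hence $\mathcal D(\mu)\ge\frac n5\log m$, and both ratios are $\Omega(n)$.

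(b) Let $n=4^N$ with $N$ large, and let $s_k=16n\,2^{-k}$. There are $n$ candidates with constant states, each equal to $1$ with probability $1/n$. For each $k$ there are also $s_k$ decoys, which are Bernoulli($d_k$) at time $k$ and $0$ at all other times. Here $d_k=2(3/2)^k/n$.

If state $1$ has posterior probability $t$, the MI of a sample is at most $t\log4$, and it is strictly increasing for small $t$. At time $k$, an unsampled candidate has $t\le(11/9)^k/n$. A current decoy has $t\in[\frac9{11}d_k,\frac{11}9d_k]$, which is larger and tends to zero uniformly in $k$ as $N$ grows. So $g$ samples only decoys, and

$$\mathcal D(g)=O\Big(\sum_ks_kd_k\Big)=O(1).$$

Let $\mu$ sample all candidates whose previous samples were all $1$, and stop for good if their number exceeds the budget. Let $A_j$ be the event that $\mu$ never stops and that candidate $j$ returns $1$ all $N$ times. Then $\mathbb P(A_j)\le2/n$.

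Given that candidate $j$ is in state $1$, the expected number of candidates due at time $k$ is at most $2+n4^{1-k}\le8n4^{-k}$. By Markov's inequality and a union bound over $k$, $A_j$ has conditional probability at least $1/2$. Independence of the candidates gives

$$\mathcal J(\mu)\ge\sum_{j=1}^n\mathcal I(x^{(j)};\mathbf 1_{A_j})\ge\tfrac12\log(n/2)-\log2=(N-\tfrac32)\log2 .$$

By (11), $\mathcal I(x;z)\le0.03N+O(1)$. Hence (4) gives $\mathcal D(\mu)\ge0.6N-O(1)$. ∎

***Remark** VI.3:* The paper [1] also considers $\mathcal I(x;Y^\mu_{1:N}\mid z)=\mathcal J(\mu)-\mathcal I(x;z)$, which conditions on future readings too. For this index, Theorem V.1 bounds the greedy loss additively by $C\,\mathcal D(g)$, and no multiplicative bound holds. To see this, take $V_{1/10}$, $p=s_k=1$, and two binary locations. The first holds a frozen fair bit. The second is Bernoulli($1/4$) at time $1$ and $0$ afterwards. At time $1$ the greedy policy samples the frozen bit, which the readings eventually reveal, so its value tends to $0$ as $N\to\infty$. Sampling the second location at time $1$ yields a positive constant.

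## VII. CONCLUSIONS

For independent finite Markov chains with exact samples, auxiliary data of positive separation give the greedy policy a guarantee against all adaptive policies. The factor depends only on the number of states, the success probability, and the auxiliary channel. For three states and reliable samples, its dependence on $\eta$ is optimal up to logarithmic factors.

We do not know whether the factor $\log^2q$ is needed. It also remains open whether a guarantee for (2) holds for noisy samples under a constant budget, and whether a greedy rule that anticipates future readings has a multiplicative guarantee for the index of Remark VI.3.
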